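\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{proposition}{Proposition}

\newcommand{\setz}{\mathcal{Z}}
\newcommand{\setl}{\mathcal{L}}
\newcommand{\setd}{\mathcal{D}}
\newcommand{\setc}{\mathcal{C}}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\oleq}[1]{\overset{\text{(#1)}}{\leq}}
\newcommand{\oeq}[1]{\overset{\text{(#1)}}{=}}

\title{A Short Proof of the Entropy Rate Bound\\on Rooted Trees with Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ocherer and Amjad used normalized informational divergence to bound how far the entropy rate of a variable length code can be from that of a memoryless source. A short proof of their theorem is given in its original setting of finite rooted trees over an alphabet with $m\geq 2$ letters. The code is compared to a tilted version of the source, and only Jensen's inequality and the exponential series are needed. A normalized divergence of at most $\alpha$ bits is shown to imply a difference of at most $4\sqrt{\alpha}\log_2 m$ bits. This never exceeds the original bound.
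\end{abstract}

\section{Introduction}
Fig.~\ref{fig:tree} represents a variable length code by a rooted tree. The codewords $00$, $01$, and $1$ are the leaves, and they are chosen according to a distribution $P_Y$. Suppose such a code is meant to imitate a discrete memoryless source (DMS) $P_Z$. The main theorem of B\"ocherer and Amjad \cite[Prop.~6]{ba} is an explicit bound, uniform in the tree and in $P_Z$, by which a small divergence per letter forces the entropy per letter to be close to $\entop(P_Z)$.

The proof in \cite{ba} has three stages.
\begin{itemize}
\item[(1)] The Leaf-Average Node-Sum Interchange Theorem (LANSIT) of Rueppel and Massey \cite{rm} yields chain rules, which turn entropy rate and normalized divergence into averages over the branching nodes.
\item[(2)] Pinsker's inequality passes from divergence to variational distance at each node.
\item[(3)] The nodes are split by a threshold on this distance, a continuity lemma for entropy is applied, and the threshold is optimized.
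\end{itemize}
The qualitative version in \cite{revisited} takes the same route. Hirschler and Woess \cite{hw} streamline it and extend it to more general trees and reference measures, again using the LANSIT and Pinsker's inequality. Stages (2) and (3) could be replaced by an inequality of Reeb and Wolf \cite{rw}, but that moves the work into the extremal problem solved there, see Sec.~\ref{sec:discussion}.

In this work, we prove the theorem without any of the three stages. The divergence of $P_Y$ from \emph{every} DMS is non-negative. We apply this to the DMS proportional to $P_Z^{1-s}$, bound its normalizing constant, and choose $s$. Tilting and the accompanying estimate are classical techniques, and we give their sources where we use them. Our contribution is the observation that they prove the theorem directly on the leaves.

Sec.~\ref{sec:rooted} states the one property of trees that we need. Sec.~\ref{sec:tilt} derives two inequalities for the tilted source. In Sec.~\ref{sec:divent}, we combine them and obtain \cite[Prop.~6]{ba} with its original constants and range. Sec.~\ref{sec:converses} recovers the converses of \cite{ba}.

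\section{Rooted Trees with Probabilities}
\label{sec:rooted}
\begin{figure}
\centering
\begin{tikzpicture}[every node/.style={font=\small},
  nd/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[nd,fill=black!15] (r) at (0,0) {};
\node[nd,fill=black!15] (a) at (1.4,0.6) {$0$};
\node[nd,label=right:{$P_Y(1)=\frac{1}{2}$}] (b) at (1.4,-0.7) {$1$};
\node[nd,label=right:{$P_Y(00)=\frac{1}{3}$}] (c) at (2.8,1.1) {$00$};
\node[nd,label=right:{$P_Y(01)=\frac{1}{6}$}] (d) at (2.8,0.1) {$01$};
\draw[->] (r) -- node[above] {$0$} (a);
\draw[->] (r) -- node[below] {$1$} (b);
\draw[->] (a) -- node[above] {$0$} (c);
\draw[->] (a) -- node[below] {$1$} (d);
\end{tikzpicture}
\caption{A binary code and its leaf distribution. Branching nodes are shaded.}
\label{fig:tree}
\end{figure}
Let $\setz$ be a finite alphabet with $m\geq 2$ letters. Our trees are finite, the root is a branching node, and every branching node has one successor for each letter. A leaf $t$ is identified with the string $t_1\dotsb t_{\ell(t)}$ that leads to it. The set of leaves is $\setl$, and $Y$ is a random leaf with an arbitrary distribution $P_Y$.

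\subsection{Leaf Distribution of a Memoryless Source}
For a distribution $R$ on $\setz$, define
\begin{align}
R^\setl(t):=R(t_1)\dotsb R(t_{\ell(t)}),\quad t\in\setl.
\end{align}
These numbers sum to one. Indeed, the tree is grown from its root by repeatedly replacing a leaf by its $m$ successors, and this does not change the sum. In Fig.~\ref{fig:tree}, for instance, $R(0)=r$ gives $r^2+r(1-r)+(1-r)=1$. No other property of the tree is used below.

\subsection{Notation}
Entropy $\entop$ and informational divergence $\kl$ are in bits, i.e.,
\begin{align}
\entop(P_Y)&=\expop[-\log_2P_Y(Y)]\\
\kl(P_Y\Vert R^\setl)&=\expop[-\log_2R^\setl(Y)]-\entop(P_Y).\label{eq:kl}
\end{align}
We fix a DMS $P_Z$ on $\setz$, which may have zero entries, and let $Z$ be a random letter with this distribution. We abbreviate
\begin{align}
h&:=\frac{\entop(P_Y)}{\expop[\ell(Y)]},&
d&:=\frac{\kl(P_Y\Vert P_Z^\setl)}{\expop[\ell(Y)]},\nonumber\\
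H&:=\entop(P_Z),&
M&:=\log_2m\geq 1.\nonumber
\end{align}
By Jensen's inequality, the divergence between two distributions is non-negative. Hence $d\geq0$, and for every distribution $R$ on $\setz$
\begin{align}
\entop(P_Y)\leq\expop[-\log_2R^\setl(Y)].\label{eq:gibbs}
\end{align}
The uniform $R$ gives $h\leq M$, and the special case $\setl=\setz$, $P_Y=P_Z$ gives $H\leq M$. Since entropies are non-negative,
\begin{align}
|h-H|\leq M.\label{eq:trivial}
\end{align}

\section{Tilted Sources on Trees}
\label{sec:tilt}
For real $s$, define
\begin{align}
S(s):=\sum_{z\in\supp P_Z}P_Z(z)^{1-s}=\expop[P_Z(Z)^{-s}].
\end{align}
The \emph{tilted source} is $R_s(z):=P_Z(z)^{1-s}/S(s)$ on the support of $P_Z$ and $R_s(z):=0$ elsewhere.

\subsection{Comparison with the Tilted Source}
\begin{proposition}\label{prop:tilt}
If $d<\infty$, then for all real $s$
\begin{align}
sh\leq(1-s)d+\log_2S(s).\label{eq:tilt}
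\end{align}
\end{proposition}
\begin{IEEEproof}
Since $d<\infty$, all letters of $Y$ lie in $\supp P_Z$ with probability one, so that
\begin{align}
R_s^\setl(Y)=P_Z^\setl(Y)^{1-s}\,S(s)^{-\ell(Y)}.\label{eq:product}
\end{align}
Therefore
\begin{align}
h\oleq{a}\frac{\expop[-\log_2R_s^\setl(Y)]}{\expop[\ell(Y)]}
\oeq{b}(1-s)(h+d)+\log_2S(s)\nonumber
\end{align}
where (a) is \eqref{eq:gibbs} and (b) uses \eqref{eq:product} and \eqref{eq:kl}. Now subtract $(1-s)h$ on both sides.
\end{IEEEproof}
The random length enters only through the term $\ell(Y)\log_2S(s)$, and normalization by $\expop[\ell(Y)]$ turns this term into a constant. This is why no chain rule is needed.

For $\setl=\setz$ and $s<1$, Prop.~\ref{prop:tilt} is one direction of the variational characterization of R\'enyi entropy, see \cite[Theo.~1]{shayevitz}. Such tilted distributions are familiar from Campbell's coding theorem \cite{campbell} and from coding with letter costs \cite{krause}. Liu \emph{et al.} \cite{liu} study distribution matching from the latter viewpoint, with the costs $-\log_2P_Z(z)$.

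\subsection{The Normalizing Constant}
\begin{proposition}\label{prop:constant}
If $|s|\leq 1/M$, then
\begin{align}
\log_2S(s)\leq sH+2s^2M^2.\label{eq:constant}
\end{align}
\end{proposition}
\begin{IEEEproof}
Let $u:=sM$ and $W:=-\frac{1}{M}\ln P_Z(Z)\geq 0$. Since $|u|\leq1$, we have $u^k\leq u^2$ for all $k\geq 2$, and the exponential series gives
\begin{align}
P_Z(Z)^{-s}=e^{uW}\leq 1+uW+u^2(e^W-1).\label{eq:series}
\end{align}
Furthermore,
\begin{align}
\expop[e^W]\oleq{a}\left(\expop\Bigl[\frac{1}{P_Z(Z)}\Bigr]\right)^{1/M}\oleq{b}m^{1/M}=2
\end{align}
where (a) is Jensen's inequality for the concave function $x^{1/M}$ and (b) holds because $\expop[1/P_Z(Z)]=|\supp P_Z|$. Taking expectations in \eqref{eq:series} thus yields
\begin{align}
S(s)-1\leq sH\ln 2+s^2M^2.
\end{align}
The claim follows from $\log_2x\leq(x-1)/\ln2$ and $1/\ln 2\leq 2$.
\end{IEEEproof}
The termwise comparison \eqref{eq:series} is a standard device in proofs of the inequalities of Bernstein and Bennett, see \cite[Chap.~2]{blm}. Estimates of the type \eqref{eq:constant} for R\'enyi entropies of order close to one appear, e.g., in \cite{tcr}.

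\section{Informational Divergence and Entropy Rate}
\label{sec:divent}
\subsection{A Square Root Bound}
\begin{proposition}\label{prop:main}
For every tree as in Sec.~\ref{sec:rooted}, all $P_Y$ and $P_Z$, and all $0\leq\alpha<\infty$, we have
\begin{align}
&\frac{\kl(P_Y\Vert P_Z^\setl)}{\expop[\ell(Y)]}\leq\alpha\nonumber\\
&\quad\Rightarrow\;\left|\frac{\entop(P_Y)}{\expop[\ell(Y)]}-\entop(P_Z)\right|\leq4\sqrt{\alpha}\,\log_2m.
\end{align}
\end{proposition}
\begin{IEEEproof}
For $|s|\leq1/M\leq 1$, we have $(1-s)d\leq2\alpha$. Inserting \eqref{eq:constant} in \eqref{eq:tilt} therefore gives
\begin{align}
s(h-H)-2s^2M^2\leq2\alpha.\label{eq:quadratic}
\end{align}
By \eqref{eq:trivial}, we may take $s=(h-H)/(4M^2)$. Then \eqref{eq:quadratic} reads $(h-H)^2\leq16M^2\alpha$.
\end{IEEEproof}
This choice of $s$ is the usual last step in deriving a transportation inequality from an exponential moment bound \cite{bg}, \cite[Chap.~4]{blm}.

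\subsection{The Bound of B\"ocherer and Amjad}
The bound in \cite{ba} is expressed through the functions
\begin{align}
\theta(\epsilon)=\frac{\epsilon^2}{M}\log_2\frac{m}{e\epsilon},\qquad
\sigma(\epsilon)=\epsilon\log_2\frac{m^2}{e\epsilon^2}
\end{align}
on $[0,\frac12]$, extended continuously by $\theta(0)=\sigma(0)=0$.
\begin{proposition}[{\cite[Prop.~6]{ba}}]\label{prop:ba}
For $0\leq\alpha\leq\frac{1}{2\ln2}\theta^2(\frac12)$, let $\epsilon\in[0,\frac12]$ be any solution of $\theta(\epsilon)=\sqrt{2\alpha\ln2}$, and set $\beta(\alpha):=\sigma(\epsilon)$. Then
\begin{align}
\frac{\kl(P_Y\Vert P_Z^\setl)}{\expop[\ell(Y)]}\leq\alpha
\Rightarrow\left|\frac{\entop(P_Y)}{\expop[\ell(Y)]}-\entop(P_Z)\right|\leq\beta(\alpha)\label{eq:ba}
\end{align}
and $\beta(\alpha)\to0$ as $\alpha\to0$.
\end{proposition}
\begin{IEEEproof}
A solution exists because $\theta$ is continuous. By Prop.~\ref{prop:main}, \eqref{eq:ba} follows once we show $4M\sqrt{\alpha}\leq\beta(\alpha)$. Both sides vanish if $\epsilon=0$. Otherwise, let $\lambda:=\log_2\frac{m}{e\epsilon}\geq\log_2\frac4e>0$. Then
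\begin{align}
4M\sqrt{\alpha}\oleq{a}4M\theta(\epsilon)=4\epsilon^2\lambda\oleq{b}2\epsilon\lambda\oleq{c}\sigma(\epsilon)\label{eq:compare}
\end{align}
where (a) uses $2\ln2\geq1$, (b) uses $\epsilon\leq\frac12$, and (c) uses $\sigma(\epsilon)=2\epsilon\lambda+\epsilon\log_2e$. Finally, $\epsilon^2\log_2\frac4e\leq M\theta(\epsilon)$, so $\alpha\to0$ forces $\epsilon\to0$ and hence $\sigma(\epsilon)\to0$.
\end{IEEEproof}

\subsection{Comparison of the Bounds}
\label{sec:discussion}
The proof is complete, and the following remarks only put it in context. By \eqref{eq:compare}, $\beta(\alpha)\geq2\epsilon\lambda=2\sqrt{M\lambda\theta(\epsilon)}$, which is at least a positive constant times $\alpha^{1/4}$. Prop.~\ref{prop:main} thus improves the order for small $\alpha$. Its exponent $\frac12$ cannot be increased: for $\setl=\setz=\{0,1\}$, $P_Z(0)=\frac13$, and $P_Y(0)=\frac13+\delta$, Taylor expansion gives $h-H=\delta+O(\delta^2)$ and $d=O(\delta^2)$.

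The order $\sqrt{\alpha}\log_2m$ is known for single letters. For $\setl=\setz$, Reeb and Wolf \cite[Theos.~1 and~2]{rw} determine the least divergence for a given entropy difference, and they deduce Prop.~\ref{prop:main} with the smaller constant $\sqrt{3\ln2}$ in place of $4$. The chain rules of \cite{ba} and Jensen's inequality carry that constant over to trees. We have accepted a larger constant in exchange for a proof that needs neither result.

We do not reprove the intermediate statements on variational distance in \cite[Props.~3--5]{ba}, which our argument bypasses, or the extensions in \cite{hw}.

\section{Converses}
\label{sec:converses}
The converses in \cite[Sec.~V]{ba} can now also be obtained without chain rules. Apart from the justification of \eqref{eq:input}, the derivation is that of \cite{ba}.

Let $P_X$ be a DMS on a finite alphabet $\mathcal{X}$ with $\entop(P_X)>0$. Let the dictionary $\setd$ and the codebook $\setc$ be the leaf sets of trees over $\mathcal{X}$ and $\setz$, respectively. An encoder maps a word $D$ with distribution $P_X^\setd$ to a codeword $Y\in\setc$. We assume
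\begin{align}
\frac{\kl(P_Y\Vert P_Z^\setc)}{\expop[\ell(Y)]}\leq\alpha<\infty.\label{eq:assumption}
\end{align}
Prop.~\ref{prop:main}, applied to the dictionary tree and the source $P_X$ with divergence zero, gives
\begin{align}
\entop(P_D)=\expop[\ell(D)]\entop(P_X).\label{eq:input}
\end{align}

\subsection{Deterministic Encoders}
\begin{proposition}\label{prop:det}
If \eqref{eq:assumption} holds and $Y$ is a function of $D$, then
\begin{align}
\frac{\expop[\ell(D)]}{\expop[\ell(Y)]}\geq\frac{\entop(P_Z)-4M\sqrt{\alpha}}{\entop(P_X)}.
\end{align}
\end{proposition}
\begin{IEEEproof}
A function cannot increase entropy, so Prop.~\ref{prop:main} gives $\entop(P_D)\geq\entop(P_Y)\geq(H-4M\sqrt{\alpha})\expop[\ell(Y)]$. Now use \eqref{eq:input}.
\end{IEEEproof}

\subsection{Random Encoders}
\begin{proposition}\label{prop:rand}
If \eqref{eq:assumption} holds and $D$ can be estimated from $Y$ with error probability at most $\eta\leq\frac12$, then
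\begin{align}
\frac{\expop[\ell(D)]}{\expop[\ell(Y)]}\leq\frac{\entop(P_Z)+4M\sqrt{\alpha}}{\entop(P_X)}
+\frac{\entop_2(\eta)+\eta\log_2|\setd|}{\expop[\ell(Y)]\entop(P_X)}\nonumber
\end{align}
where $\entop_2$ is the binary entropy function.
\end{proposition}
\begin{IEEEproof}
Fano's inequality \cite[Theo.~2.10.1]{ct} bounds the conditional entropy of $D$ given $Y$ by $\entop_2(\eta)+\eta\log_2|\setd|$. Hence
\begin{align}
\entop(P_D)\leq\entop(P_Y)+\entop_2(\eta)+\eta\log_2|\setd|.
\end{align}
By Prop.~\ref{prop:main}, $\entop(P_Y)\leq(H+4M\sqrt{\alpha})\expop[\ell(Y)]$, and \eqref{eq:input} completes the proof.
\end{IEEEproof}
In view of \eqref{eq:compare}, Props.~\ref{prop:det} and~\ref{prop:rand} imply \cite[Props.~7 and~8]{ba}.

\end{document}
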